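# Nearly Tight Bounds on Spatial Fusion for Distributed Correlation Estimation in a Wireless Sensor Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hovine and Bertrand proposed to estimate the total squared correlation (TSC) of every pair of nodes in a sensor network from a few MAXVAR components, fused within the network. We study how far this approach can be improved by algorithms that transmit linear combinations of the sensor signals and freely share exact second-order statistics. For $K$ nodes with equally sized arrays, the MAXVAR estimator needs almost all components in the worst case. We construct a randomized algorithm that estimates the square roots of all TSCs to within a normalized error $\varepsilon$ with $O(\varepsilon^{-2}\log^3K)$ scalar signals per link in total, for any correlation structure, any array sizes and any connected topology. It consists of one forward and one backward sweep through the network. On bounded-degree trees with a fixed number of sensors per node, and for small $\varepsilon$, we prove that $\Omega(\min\{K,\varepsilon^{-2}\log K\})$ signals are necessary, which determines the optimum up to a factor $O(\log^2K)$. Finally, for fixed array size and a small constant error, we show that any algorithm that correlates all nodes with the same fused signals needs $\Omega(K^{1/8})$ of them, however its filters are adapted.**

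***Index Terms*—Wireless sensor networks, distributed array processing, total squared correlation, MAXVAR, lower bounds.**

## I. Introduction

The nodes of a wireless sensor network (WSN) can rarely afford to relay each other's raw signals. Distributed array processing therefore relies on in-network fusion: each node filters its own channels and adds the result to the signal that it forwards [1], [2]. Such cooperation is mostly useful between nodes that observe correlated signals, so the network needs an inexpensive way to find out which nodes those are.

Hovine and Bertrand [1] quantify the similarity of two nodes by their total squared correlation (TSC), the sum of their squared canonical correlations. They compute $Q$ eigenvectors of the block-whitened covariance matrix with a modified distributed MAXVAR (D-MAXVAR) algorithm, and read all TSCs from $Q\times Q$ matrices stored at the nodes. An iteration costs $Q$ signals per link, whatever the number of nodes $K$. The error, however, depends on the discarded eigenvalues. This leaves open how many fused signals are needed to estimate every TSC with a prescribed accuracy, and whether that number can be independent of $K$.

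In this paper, we answer this question up to logarithmic factors for bounded-degree trees with a fixed array size. As in the analysis of [1], we assume exact second-order statistics and neglect the cost of exchanging parameters. We obtain three results.

1. For any connected network, $O(\varepsilon^{-2}\log^3K)$ signals per link suffice for a normalized error $\varepsilon$ (Theorem III.1). No low-rank, sparsity or eigengap assumption is needed. In contrast, the estimator of [1] can require a number of components proportional to $K$.
2. On bounded-degree trees with a fixed array size, and for $\varepsilon\le1/64$, some link must carry $\Omega(\min\{K,\varepsilon^{-2}\log K\})$ signals (Theorem IV.1). The total cost therefore cannot be independent of the network size.
3. For a fixed array size and $\varepsilon\le1/64$, algorithms that correlate all nodes with the same fused signals need $\Omega(K^{1/8})$ of them (Theorem IV.2). This covers the data flow of D-MAXVAR on bounded-degree trees, with any update rule.

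Previous work on the communication cost of correlation estimation counts the bits needed to estimate a correlation coefficient [3] or a covariance matrix [4]. Our setting is closer to the estimation of a matrix from matrix-vector products. There, random probing recovers entries with an error proportional to the norm of their row [5], [6], and this norm can be of order $\sqrt K$ for a correlation matrix. Our algorithm removes this dependence by exploiting the partial sums that travel through the network. Its basic step is a noisy relaxation sweep, as used to sample Gaussian distributions [7], and its stability bound is related to the energy bound for the LMS filter [8]. To our knowledge, the way in which we combine sweeps with different step sizes into an unbiased estimator is new.

Our lower bounds build on two ideas from the matrix-vector literature: conditioning Gaussian matrices on adaptive queries [6], [9], and placing eigenvalues at Chebyshev points [10], [11]. The closest bound that we know of, in [6], concerns the Frobenius error on a fixed sparsity pattern and does not grow with the dimension for a fixed number of entries per row. An additional difficulty in our setting is that the nodes know their own covariance matrices, so the hard instances must have a prescribed diagonal.

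Section II states the problem and examines the MAXVAR estimator. Section III derives the algorithm, and Section IV presents the lower bounds. Section V discusses what remains open. The proofs are collected in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

The network is a connected graph with $K\ge2$ nodes. Node $k$ observes a zero-mean signal $x_k\in\mathbb R^{M_k}$ with a nonsingular covariance matrix. Local whitening does not affect canonical correlations, so we assume that $\mathbb E\{x_kx_k^T\}=I$. We stack the signals in $x\in\mathbb R^M$, write $P=\mathbb E\{xx^T\}$, and denote its blocks by $P_{kl}$. By [1, Eq. (39)], the TSC is
$$\Theta_{kl}=\|P_{kl}\|_F^2 .$$
Norms without a subscript are Euclidean or spectral norms.

For $\sigma\in(0,1]$, let $\mathcal P_\sigma$ be the set of such matrices that satisfy $P\succeq(1-\sigma)I$. Equivalently,
$$C\triangleq I+\sigma^{-1}(P-I)\succeq0 . \tag{1}$$
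Every $P$ belongs to $\mathcal P_1$. Smaller values of $\sigma$ describe low signal-to-noise ratios. For example, in the source model of [1, Sec. VI], with mixing matrices $A_k$ and noise variance $\alpha^2$, we can take $\sigma=\max_k\|A_k\|^2/(\alpha^2+\|A_k\|^2)$. Since $C_{kk}=I$, (1) implies $\|C_{kl}\|\le1$, and hence $\Theta_{kl}\le\sigma^2\min\{M_k,M_l\}$.

### B. Problem Statement

A *spatial fusion algorithm* is a sequence of transmissions. In each of them, a node sends a neighbor one scalar signal, which is a linear combination of its own channels and of the signals that it has received. Each node knows the exact covariance matrix of all the signals that it holds. These statistics, together with random numbers independent of the signals, are called *parameters* and can be shared at no cost. All decisions and outputs are measurable functions of the parameters available so far.

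The *load* $N$ is the worst-case number of scalar signals carried by a link, summed over both directions and over the entire run. Relaying all channels to one node gives $N\le M$.

An algorithm is *$(\varepsilon,\delta)$-accurate on $\mathcal P_\sigma$* if, for every $P\in\mathcal P_\sigma$, its estimates satisfy
$$\Big|\sqrt{\hat\Theta_{kl}}-\sqrt{\Theta_{kl}}\Big|\le\varepsilon\,\sigma\,(M_kM_l)^{1/4}\quad\text{for all }k\ne l \tag{2}$$
with probability at least $1-\delta$. The value of $\sigma$ is known to the algorithm. As in [1, Thm. V.1], the error is measured on the square root of the TSC. If $M_k=M_l$, the tolerance is a fraction $\varepsilon$ of the largest possible value. We wish to find the smallest load that achieves (2).

**Remark II.1.** The load counts signals. It does not count bits, nor the number of samples needed to estimate the statistics. Passing $T$ raw samples, or $T$ random projections of a batch, as if they were parameters falls outside the model, and our lower bounds do not cover it. This is a simple alternative when $\sigma$ is close to one, but its error decays as $T^{-1/2}$ however small $\sigma$ is. In our algorithm, neither the number of signals nor the number of parameters depends on $\sigma$.

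### C. Worst Case of the MAXVAR Estimator

The estimator of [1] replaces $P-I$ by its best rank-$Q$ approximation. Let $K$ be even and $M_k=m$ for all $k$. Let the only correlated pairs be given by
$$P_{2i-1,2i}=\rho_iI,\qquad \sigma\ge\rho_1>\dots>\rho_{K/2}>0 .$$
The eigenvalues of $P-I$ are $\pm\rho_i$, each with multiplicity $m$, and their eigenvectors are supported on the $i$-th pair. If $Q\le M-2m$, the estimate for the last pair is zero, although $\rho_{K/2}$ can be arbitrarily close to $\sigma$. Hence (2) requires $Q>M-2m$ for every $\varepsilon<1$.

The same example shows that the error bound in [1, Thm. V.1] is tight. For $Q=2mi<M$, the total squared error is $2m\sum_{j>i}\rho_j^2$, which approaches the bound $(M-Q)\rho_i^2$ as the $\rho_j$ merge. A better worst-case guarantee therefore requires a different estimator.

## III. Correlation Structure Estimation by Relaxed Sweeps

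### A. Algorithm Derivation

We number the nodes in the order of a depth-first traversal of a spanning tree. A signal can then visit nodes $1,\dots,K$ while crossing each link at most twice. We write $C=I+L+L^T$, where $L$ is strictly block lower triangular.

Let each node hold a vector $g_k\in\mathbb R^{M_k}$, and fix a step size $\eta\in[0,1]$. A *forward pass* starts from the signal $y_0=0$. Node $k$ receives $y_{k-1}$ and computes
$$a_k=\sigma^{-1}\mathbb E\{x_ky_{k-1}\},\qquad w_k=g_k-\eta a_k,\qquad y_k=y_{k-1}+w_k^Tx_k . \tag{3}$$
The expectation is over the signals, with $g$ fixed. In stacked form, $a=Lw$ and $w=g-\eta Lw$, so that
$$a=F_\eta\,g,\qquad F_\eta\triangleq L(I+\eta L)^{-1}.$$
A *backward pass* applies the same rule in the order $K,\dots,1$ and produces $F_\eta^Tg$. In both cases, node $k$ obtains the $k$-th block of the result.

Suppose that $g$ is standard Gaussian. For $\eta=0$ and $k>l$, the product $a_kg_l^T$ is an unbiased estimate of $C_{kl}$, but all other nodes interfere with it. If $C$ is the all-ones matrix, the variance of $a_k$ is $k-1$. A positive step size limits this interference.

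**Lemma III.1.** *For $0<\eta\le1$, every diagonal block of $F_\eta F_\eta^T$ and of $F_\eta^TF_\eta$ is bounded above by $\eta^{-1}I$.*

*Proof.* See Appendix A. □

The price is a bias. For the all-ones matrix, $[F_\eta]_{kl}=(1-\eta)^{k-l-1}$ when $k>l$, so the pass forgets distant nodes. This bias can be removed by means of the resolvent identity
$$F_\eta-F_{\eta'}=(\eta'-\eta)\,F_\eta F_{\eta'} . \tag{4}$$
Indeed, $F_\eta F_{\eta'}$ is the mean of $(F_\eta g)(F_{\eta'}^Tg)^T$. The difference between two step sizes is therefore estimated by one forward and one backward pass *with the same $g$*. If $\eta'=2\eta$, the factor $\eta'-\eta$ compensates for the factor $\eta^{-1}$ in Lemma III.1.

Accordingly, let $J=\lceil\log_2K\rceil+1$, let $\eta_j=2^{-j}$ for $0\le j<J$, and let $\eta_J=0$. Define $\Phi_0=F_1$, $\Psi_0=I$ and, for $1\le j\le J$,
$$\Phi_j=\sqrt{\eta_{j-1}-\eta_j}\;F_{\eta_j},\qquad \Psi_j=\sqrt{\eta_{j-1}-\eta_j}\;F_{\eta_{j-1}}^T .$$
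Since $F_0=L$, the identity (4) telescopes to
$$L=\sum_{j=0}^J\Phi_j\Psi_j^T . \tag{5}$$
Moreover, for all $j$ and $k$,
$$[\Phi_j\Phi_j^T]_{kk}\preceq I,\qquad[\Psi_j\Psi_j^T]_{kk}\preceq I . \tag{6}$$
For $\Phi_J$, this follows from $[LL^T]_{kk}=\sum_{l<k}C_{kl}C_{kl}^T\preceq KI$ and $\eta_{J-1}\le1/K$. It is trivial for $\Psi_0$. The other cases follow from Lemma III.1, because $\eta_{j-1}-\eta_j$ equals $\eta_j$ for $1\le j<J$ and never exceeds $\eta_{j-1}$.

Algorithm 1 estimates each term of (5) by random probing. It takes the inner product of two independent estimates of $C_{kl}$ to obtain an unbiased estimate of $\|C_{kl}\|_F^2$.

---

**Algorithm 1: TSC estimation by relaxed sweeps.**

Set $q=\lceil18(J+1)/\varepsilon^2\rceil$ and $r=\lceil8\ln(K^2/\delta)\rceil$. Run steps 1–3 independently $r$ times.

1. *Probing:* For each $j=0,\dots,J$, draw $q$ independent standard Gaussian vectors $g$, each node drawing its own block. Compute $\Phi_jg$ by a forward pass and $\Psi_jg$ by a backward pass (none is needed for $\Psi_0$). Node $k$ stores its blocks, divided by $\sqrt q$, as corresponding columns of two $M_k\times q(J+1)$ matrices $\mathsf A_k$ and $\mathsf B_k$.
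2. *Second probing:* Repeat step 1 with new vectors to obtain $\mathsf A_k'$ and $\mathsf B_k'$.
3. *Read-out:* For $k>l$, let
$$T_{kl}=\operatorname{Tr}\big((\mathsf A_k^T\mathsf A_k')(\mathsf B_l'^{\,T}\mathsf B_l)\big).$$

Return $\hat\Theta_{kl}=\hat\Theta_{lk}$, defined as $\sigma^2$ times a median of the $r$ values $\max\{T_{kl},0\}$.

---

### B. Accuracy and Communication Cost

**Theorem III.1.** *Let $\varepsilon,\delta\in(0,1)$ and $\sigma\in(0,1]$. For any connected network and any array sizes, Algorithm 1 is $(\varepsilon,\delta)$-accurate on $\mathcal P_\sigma$, and its load satisfies*
$$N\le8rq(J+1)=O\big(\varepsilon^{-2}\log^2K\,\log(K/\delta)\big).$$

*Proof.* See Appendix B. □

No pass depends on the outcome of another. They can therefore be bundled into one multi-channel forward sweep and one backward sweep, and there is no convergence phase. As in [1, Eq. (57)], the read-out is the trace of a product of locally computed matrices whose dimensions do not depend on the array sizes.

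**Remark III.1.** If the whitening and all passes use the sample averages of a single batch, Theorem III.1 with $\sigma=1$ applies without change to the sample TSCs of that batch.

## IV. Lower Bounds

### A. Arbitrary Spatial Fusion Algorithms

The next result shows that Algorithm 1 is nearly optimal when the arrays are small and the network has a bottleneck.

**Theorem IV.1.** *There is an absolute constant $n_0$ with the following property. Let $M_k=m$ for all $k$, and suppose that the nodes can be partitioned into two sets of at least $n\ge n_0$ nodes each, joined by $\nu$ links. For $\varepsilon\le1/64$ and $\sigma\in(0,1]$, every spatial fusion algorithm that is $(\varepsilon,1/3)$-accurate on $\mathcal P_\sigma$ has load*
$$N\ge\frac{2^{-16}}{m\nu}\min\Big\{n,\frac{\ln n}{\varepsilon^2}\Big\}.$$
*If the algorithm is deterministic, then $N>n/(2m\nu)$.*

*Proof.* See Appendix D. □

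In a tree with maximum degree $\Delta$, the link between a centroid and its largest branch leaves at least $(K-1)/\Delta$ nodes on each side. Combining this with Theorem III.1 and the bound $N\le M$ gives the following.

**Corollary IV.1.** *Fix $m$ and $\Delta$. There are constants $c_1,c_2>0$ such that, for large enough $K$, every $K$-node tree with maximum degree at most $\Delta$ and $m$ sensors per node, every $\sigma\in(0,1]$ and every $\varepsilon\le1/64$, the smallest load $N^*$ of an $(\varepsilon,1/3)$-accurate algorithm satisfies*
$$c_1\min\{K,\varepsilon^{-2}\log K\}\le N^*\le c_2\min\{K,\varepsilon^{-2}\log^3K\}.$$

### B. Common-Signal Algorithms

One may ask whether the data flow of D-MAXVAR could achieve a similar load with better filters. We call an algorithm a *common-signal algorithm* with $Q$ signals and $R$ iterations if it operates as follows. In each iteration, a filter $W\in\mathbb R^{M\times Q}$ is chosen from the parameters available so far. The signals $W^Tx$ are delivered to all nodes, so that $\mathbb E\{xx^TW\}=PW$ becomes known. No other inter-node statistics are used.

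In the tree version of D-MAXVAR, the updating node uses only the covariances of its own channels and of one fused signal per branch and component. Each of these signals results from a filter that vanishes outside the branch. An iteration with $Q$ components is thus simulated by a common-signal iteration with at most $\Delta Q$ signals. The model also lets all nodes change their filters in every iteration, by any rule.

**Theorem IV.2.** *There is an absolute constant $c>0$ with the following property. Let $M_k=m$ for all $k$, and let $\sigma\in(0,1]$. Every common-signal algorithm that is $(1/64,1/3)$-accurate on $\mathcal P_\sigma$ satisfies*
$$(mQ)^3R^8\ge cK .$$
*In particular, it uses $QR\ge(cK/m^3)^{1/8}$ fused signals.*

*Proof.* See Appendix E. □

For $m=1$, this says that estimating all entries of a $K\times K$ correlation matrix to within $1/64$ requires $\Omega(K^{1/8})$ adaptive matrix-vector products. Algorithm 1 escapes the bound because each node is correlated with a different partial sum, at no additional load.

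## V. Conclusion and Discussion

We have shown that, in the spatial fusion model, the TSCs of all node pairs can be estimated to a fixed normalized accuracy from polylogarithmically many signals per link. Table I compares the different approaches.

| Approach | Number of fused signals |
|---|---|
| MAXVAR estimator [1] | $\Omega(K)$ components |
| Any common-signal algorithm | $\Omega(K^{1/8})$ in total |
| Algorithm 1 | $O(\log^3K)$ per link |
| Any spatial fusion algorithm | $\Omega(\log K)$ on some link |

TABLE I: Worst-case cost on bounded-degree trees, for a fixed array size, $\varepsilon=1/64$ and $\delta=1/3$.

A factor $\log^2K$ remains between our upper and lower bounds, and we do not claim that the exponent $1/8$ is sharp. Both lower bounds also weaken as the arrays grow. Finally, the constants in Algorithm 1 are large, and its advantage is a worst-case one. The estimator of [1] can be preferable in small networks, or when $P-I$ is close to a low-rank matrix.

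## Appendix

### A. Proof of Lemma III.1

Factor $C=U^TU$ with $U=[U_1\ \cdots\ U_K]$. Since $U_k^TU_k=I$, the matrix $\Pi_k=U_kU_k^T$ is an orthogonal projector. Run (3) with a standard Gaussian $g$, and let $v_k=\sum_{l\le k}U_lw_l$. Then $a_k=U_k^Tv_{k-1}$ and
$$v_k=(I-\eta\Pi_k)v_{k-1}+U_kg_k ,$$
where $g_k$ is independent of $v_{k-1}$.

Let $\Sigma_k$ be the covariance matrix of $v_k$, with $\Sigma_0=0$. If $\Sigma_{k-1}\preceq\eta^{-1}I$, then
$$\Sigma_k\preceq\eta^{-1}(I-\eta\Pi_k)^2+\Pi_k=\eta^{-1}I-(1-\eta)\Pi_k\preceq\eta^{-1}I .$$
By induction, $[F_\eta F_\eta^T]_{kk}=U_k^T\Sigma_{k-1}U_k\preceq\eta^{-1}I$. Reversing the order of the nodes gives the bound for $F_\eta^TF_\eta$. □

### B. Proof of Theorem III.1

Fix $k>l$ and one of the $r$ repetitions. Let $Y=\mathsf A_k\mathsf B_l^T$ and $Y'=\mathsf A_k'\mathsf B_l'^{\,T}$, so that $T_{kl}=\langle Y,Y'\rangle$ in the Frobenius inner product. The matrices $Y$ and $Y'$ are independent and identically distributed. By (5), their mean is $C_{kl}$.

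For a fixed $M_k\times M_l$ matrix $Z$, the variable $\langle Z,Y\rangle$ is a sum of $q(J+1)$ independent terms of the form $q^{-1}g^T\Phi^TZ\Psi g$. Here $\Phi$ is the $k$-th block row of some $\Phi_j$, and $\Psi$ is the $l$-th block row of $\Psi_j$. Both have norm at most one by (6). Since $\operatorname{Var}(g^THg)\le2\|H\|_F^2$, we obtain
$$\operatorname{Var}\langle Z,Y\rangle\le v\|Z\|_F^2,\qquad v\triangleq\frac{2(J+1)}q\le\frac{\varepsilon^2}9 .$$
The covariance matrix $S$ of $\operatorname{vec}Y$ therefore satisfies $S\preceq vI$. With $\phi=\|C_{kl}\|_F^2$ and $\mu=\sqrt{M_kM_l}\ge1$, the variable $T_{kl}$ has mean $\phi$ and variance
$$2\operatorname{vec}(C_{kl})^TS\operatorname{vec}(C_{kl})+\operatorname{Tr}(S^2)\le2v\phi+\mu^2v^2 .$$

Let $e=|\sqrt{\max\{T_{kl},0\}}-\sqrt\phi|$. The sum of these two square roots is at least $\max\{e,\sqrt\phi\}$. By Chebyshev's inequality, with probability at least $3/4$,
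$$e^2\max\{e^2,\phi\}\le(T_{kl}-\phi)^2\le8v\phi+4\mu^2v^2 .$$
If $e^2>9\mu v$, this would give $e^2\le8v+4\mu v/9<9\mu v$, a contradiction. Hence $e\le\varepsilon\sqrt\mu$ with probability at least $3/4$.

By Hoeffding's inequality, at least half of the repetitions violate this bound with probability at most $\exp(-r/8)\le\delta/K^2$. Since $\Theta_{kl}=\sigma^2\phi$, a union bound over the pairs proves (2).

Finally, there are $2rq(J+1)$ vectors $g$. Each requires at most two passes, and each pass crosses a link at most twice. □

### C. Auxiliary Results on Gaussian Variables

We use two standard facts.

**(G1)** Suppose that finitely many linear functionals of a standard Gaussian vector are observed, each chosen as a measurable function of the earlier observations. Conditionally on the observations, the projection of the vector onto the common kernel of the functionals is standard Gaussian on that kernel, and the complementary projection is known. This follows by induction from the non-adaptive case.

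**(G2)** Let $G$ be an $a\times b$ standard Gaussian matrix, $D\succeq0$ and $u\ge0$. Each of the inequalities
$$\|GD^{1/2}\|\le\sqrt{\operatorname{Tr}D}+(\sqrt a+u)\|D\|^{1/2},\qquad s_{\min}(G)\ge\sqrt a-\sqrt b-u\quad(a\ge b)$$
holds with probability at least $1-e^{-u^2/2}$, where $s_{\min}$ is the smallest singular value. See [12, Props. 10.1 and 10.3] and [13, Thm. II.13].

Both lower bounds hide a vector
$$\theta\sim\mathcal N(0,\tau^2I_h),\qquad\tau=16\varepsilon/\sqrt{\ln h}, \tag{7}$$
in the correlation matrix. For $\varepsilon\le1/64$, a union bound gives $\max_i|\theta_i|\le1/2$ with probability at least $1-1/h$. Throughout, we condition on the random numbers of the algorithm. If the random instance is not in $\mathcal P_\sigma$, we stop the algorithm when it becomes undefined or exhausts its budget.

**Lemma C.1.** *Let $\theta$ be as in (7), and let $\xi$ be an independent standard Gaussian vector. Suppose that linear functionals of $(\xi,\theta)$ are observed adaptively, and let $\hat\theta$ be a function of the observations. Consider observations for which there is a subspace $\mathcal T\subseteq\mathbb R^h$ of dimension at least $h/2$ with the following property: for each $\vartheta\in\mathcal T$, all observed functionals vanish at some $(\zeta,\vartheta)$ with $\|\zeta\|\le\|\vartheta\|/\tau$. If $h$ exceeds an absolute constant, the conditional probability that*
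$$\big||\theta_i|-\hat\theta_i\big|\le2\varepsilon\quad\text{for all }i \tag{8}$$
*is at most $e^{-\sqrt h/4}$.*

*Proof.* We reveal coordinates of $\theta$ one at a time. Suppose that fewer than $h/4$ have been revealed. The vectors of $\mathcal T$ that vanish on these coordinates form a subspace of dimension at least $h/4$. Its orthogonal projector has a diagonal entry of at least $1/4$, so the subspace contains a unit vector $\vartheta$ with $\vartheta_i\ge1/2$ for some $i$.

In the standardized coordinates $(\xi,\theta/\tau)$, the kernel of everything observed so far contains $(\zeta,\vartheta/\tau)$, whose squared norm is at most $2/\tau^2$. By (G1), $\theta_i$ is conditionally Gaussian with variance at least $\vartheta_i^2\tau^2/2\ge\tau^2/8$.

The $i$-th condition in (8) confines $\theta_i$ to a set of Lebesgue measure at most $8\varepsilon$. Among such sets, an interval centered at the mean has the largest probability. With $z$ standard normal, the condition therefore holds with probability at most
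$$\Pr\big\{|z|\le4\sqrt8\,\varepsilon/\tau\big\}=\Pr\big\{|z|\le\sqrt{(\ln h)/2}\big\}\le1-h^{-1/2}$$
for large $h$. We reveal $\theta_i$ and repeat, for a total of $\lceil h/4\rceil$ steps. □

### D. Proof of Theorem IV.1

Select $n$ nodes on each side of the partition, and let every other node be uncorrelated with the rest. On the selected nodes, take
$$P=\begin{bmatrix}I&\sigma Z\\\sigma Z^T&I\end{bmatrix}\otimes I_m ,$$
which belongs to $\mathcal P_\sigma$ whenever $\|Z\|\le1$.

*Reduction to matrix-vector products.* First let $m=1$. Each signal has known coefficient vectors $(u,v)$ on the two sets of selected nodes. Whenever a signal crosses the partition, we reveal $Z^Tu$ and $Zv$.

The covariance of two signals with coefficients $(u,v)$ and $(u',v')$ depends on $Z$ only through $u^TZv'+u'^TZv$. For signals held on the first side, $v$ and $v'$ are linear combinations of the vectors $v$ of signals that have crossed. Their covariance is thus determined by the revealed products. The second side is symmetric.

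For general $m$, we apply the same argument to each channel index. The algorithm can therefore be simulated with at most $t=m\nu N$ adaptive products with $Z^T$ and at most $t$ with $Z$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projectors onto the spans of the respective query vectors.

*Deterministic algorithms.* Run the algorithm on $Z=0$. If $t\le n/2$, both $I-\Pi_U$ and $I-\Pi_V$ have a diagonal entry of at least $1/2$. Hence there are unit vectors $u\in\ker\Pi_U$ and $v\in\ker\Pi_V$ that each have an entry of at least $1/\sqrt2$. The run on $Z=uv^T$ is identical to the run on $Z=0$, although $uv^T$ has an entry of at least $1/2$. One of the two outputs violates (2).

*Randomized algorithms.* We may assume that $\varepsilon\ge\sqrt{(\ln n)/n}$, since otherwise we can increase $\varepsilon$ to this value without changing the claimed bound. Suppose that $t\le2^{-16}\varepsilon^{-2}\ln n$. Take
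$$Z=\frac{G}{8\sqrt n}+\operatorname{diag}(\theta),$$
with $G$ standard Gaussian and $\theta$ as in (7) with $h=n$. With probability $1-o(1)$ as $n\to\infty$, we have $\|G\|\le4\sqrt n$, $\max_i|\theta_i|\le1/2$ and $\max_i|G_{ii}|\le8\sqrt{\ln n}$. In that case $\|Z\|\le1$ and $|Z_{ii}-\theta_i|\le\varepsilon$. The pair of nodes associated with $Z_{ii}$ has $\sqrt\Theta=\sigma\sqrt m\,|Z_{ii}|$. An accurate algorithm therefore achieves (8) with probability at least $2/3-o(1)$.

The numbers $\omega_i=[\Pi_U+\Pi_V]_{ii}$ sum to at most $2t$, so at least half of them are at most $4t/n$. Let $\mathcal T$ consist of the vectors supported on these indices. For $\vartheta\in\mathcal T$, put $D=\operatorname{diag}(\vartheta)$ and
$$H=-8\sqrt n\,\big(\Pi_UD+(I-\Pi_U)D\Pi_V\big).$$
Then $H/(8\sqrt n)+D=(I-\Pi_U)D(I-\Pi_V)$, so all observed functionals vanish at $(H,\vartheta)$. Moreover,
$$\|H\|_F^2\le64n\sum_i\omega_i\vartheta_i^2\le256\,t\,\|\vartheta\|^2\le\|\vartheta\|^2/\tau^2 .$$
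By Lemma C.1, (8) has probability $o(1)$. This is a contradiction for $n\ge n_0$. □

### E. Proof of Theorem IV.2

We use matrices $P=((1-\sigma)I+\sigma C)\otimes I_m$, where $C$ now denotes a $K\times K$ correlation matrix. A product with $P$ follows from $m$ products with $C$. After replacing $Q$ by $mQ$, we may thus assume that $m=\sigma=1$.

Let $t=QR\ge1$ and $\varepsilon=1/64$. Suppose that $t^3R^5<cK$, where $c$ is a sufficiently small absolute constant. This forces $K>1/c$, so we may treat $K$ as large.

*1) The instance.* Set
$$\beta=t/K,\qquad\ell=64R^2\beta,\qquad p=2^{12}R^2t,\qquad s=\lfloor K/p\rfloor,\qquad h=ps/2 .$$
Since $R^2t\le(t^3R^5)^{2/5}$, a small $c$ gives $t\le p\le K^{2/5}\le s$ and $h\ge K/4$. We also have $s\ell\le1/64$.

Let $T_R$ be the Chebyshev polynomial of degree $R$, and let $\lambda_1,\dots,\lambda_R\in(0,\ell)$ be the zeros of $\lambda\mapsto T_R(1-2\lambda/\ell)$. Its logarithmic derivative at zero gives $\sum_j\lambda_j^{-1}=2R^2/\ell$. Any polynomial of degree less than $R$ can be written as $f(\lambda)=\sum_{i<R}\gamma_iT_i(1-2\lambda/\ell)$. Discrete orthogonality and the Cauchy–Schwarz inequality then give
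$$\sum_{j=1}^Rf(\lambda_j)^2\ge\frac R2\sum_{i<R}\gamma_i^2\ge\frac12f(0)^2 . \tag{9}$$
Let $\Lambda$ be the diagonal matrix that contains $\lambda_j$ with multiplicity $d_j=16pt+\lceil\beta/\lambda_j^2\rceil$, and let $d=\sum_jd_j$. For small $c$,
$$\operatorname{Tr}\Lambda\le17ptR\ell+\frac{2R^2\beta}\ell=17\cdot2^{18}\,\frac{t^3R^5}K+\frac1{32}\le\frac1{16}.$$

Divide $ps$ of the nodes into $p$ groups of size $s$. The remaining nodes are uncorrelated with all others and are ignored from now on. Pair the groups, and write $b'$ for the partner of group $b$. Draw $\theta$ as in (7), and split it into vectors $\theta_b=\theta_{b'}\in\mathbb R^s$, one for each pair of groups. Draw independent standard Gaussian matrices $X_b\in\mathbb R^{s\times d}$. Define the blocks of $C$ by $C_{bb}=I$ and, for $a\ne b$,
$$C_{ba}=X_b\Lambda X_a^T+\mathbb 1\{a=b'\}\operatorname{diag}(\theta_b).$$

By (G2) with $u=\sqrt s$, all the matrices $X_b\Lambda X_b^T$ have norm at most $(1/4+1/8+1/8)^2=1/4$, except with probability $pe^{-s/2}$. The block matrix $[X_b\Lambda X_a^T]_{b,a}$ is positive semidefinite. If also $\max_i|\theta_i|\le1/2$, we therefore have $C\succeq(1-1/4-1/2)I\succ0$.

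Conditionally on an $X_b$ that satisfies the above norm bound, each entry of $X_b\Lambda X_{b'}^T$ is a centered Gaussian with variance at most $\ell/4\le1/(256s)$. All these entries are thus at most $\varepsilon$ in magnitude with probability $1-o(1)$. It follows that an accurate algorithm achieves (8) with probability at least $2/3-o(1)$.

*2) The observations.* By orthogonalizing and padding the filters, we may assume that $W=[W^1\ \cdots\ W^R]$ has $t$ orthonormal columns. Superscripts denote iterations, and a subscript $b$ selects the rows of group $b$.

In iteration $i$, choose $\Omega_b^i\in\mathbb R^{s\times Q}$ such that $[\Omega_b^1\ \cdots\ \Omega_b^i]$ has orthonormal columns whose span contains the columns of $W_b^i$. We first reveal $X_b^T\Omega_b^i$ for all $b$. This determines
$$V_b^i=\Lambda\sum_{a\ne b}X_a^TW_a^i .$$
We then reveal
$$X_bV_b^i+\operatorname{diag}(\theta_b)W_{b'}^i=[CW^i]_b-W_b^i .$$
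These are adaptively chosen linear functionals of $(X_1,\dots,X_p,\theta)$, and they determine everything that the algorithm sees. We write $\Omega_b$ and $V_b$ for the concatenations over all iterations.

*3) The interference cannot be cancelled.* Condition on $\theta$ and on the observations made before iteration $i$. These amount to $X_b^T\Omega_b^{i'}$ and $X_bV_b^{i'}$ for $i'<i$. Let $\Pi_b^i$ be the orthogonal projector onto the span of the columns of $V_b^1,\dots,V_b^{i-1}$. By (G1), the columns of $(I-\Pi_b^i)X_b^T\Omega_b^i$ are standard Gaussian on $\ker\Pi_b^i$, and they are independent, also across groups.

With auxiliary independent standard Gaussian matrices $\tilde G_b^i$, define
$$G_b^i=(I-\Pi_b^i)X_b^T\Omega_b^i+\Pi_b^i\tilde G_b^i .$$
Given the past, including the earlier auxiliary matrices, the $G_b^i$ are independent and standard Gaussian. Their concatenation $G\in\mathbb R^{d\times pt}$ over all $b$ and $i$ is therefore a standard Gaussian matrix. Let $G^{(j)}$ consist of its $d_j$ rows associated with $\lambda_j$. Since $d_j\ge16pt$, (G2) with $u=\sqrt{d_j}/4$ shows that
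$$s_{\min}(G^{(j)})\ge\sqrt{d_j}/2\quad\text{for all }j, \tag{10}$$
except with probability at most $Re^{-pt/2}<1/10$.

Let $\mathcal S_i$ be the span of the columns of $\Lambda G,\dots,\Lambda^iG$, with $\mathcal S_0=\{0\}$. The columns of $X_b^T\Omega_b^i-G_b^i$ lie in the range of $\Pi_b^i$. By induction on $i$, they therefore lie in $\mathcal S_{i-1}$, and the columns of $V_b^i$ lie in $\mathcal S_i$. Since $W_a=\Omega_a\Omega_a^TW_a$, it follows that for every $z\in\mathbb R^t$,
$$V_bz=\Lambda\sum_{i=0}^{R-1}\Lambda^iGf_i$$
for some vectors $f_i\in\mathbb R^{pt}$, where $f_0$ has blocks $\Omega_a^TW_az$ for $a\ne b$ and a zero block for $b$. In particular, $\|f_0\|^2=\|z\|^2-\|W_bz\|^2$.

Put $f(\lambda)=\sum_if_i\lambda^i$. Using (10), the bound $d_j\lambda_j^2\ge\beta$, and (9) in each coordinate, we obtain
$$\|V_bz\|^2=\sum_j\lambda_j^2\,\|G^{(j)}f(\lambda_j)\|^2\ge\frac\beta4\sum_j\|f(\lambda_j)\|^2\ge\frac\beta8\big(\|z\|^2-\|W_bz\|^2\big).$$
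Call group $b$ *heavy* if $\|W_b\|_F^2>1/2$. Since $\|W\|_F^2=t$, there are fewer than $2t$ heavy groups. With probability at least $9/10$, the observations thus satisfy
$$V_b^TV_b\succeq\frac\beta{16}I\quad\text{for every group }b\text{ that is not heavy.} \tag{11}$$

*4) The hidden correlations remain uncertain.* Fix observations that satisfy (11). Each coordinate $i$ of $\theta$ belongs to a pair of nodes. Let $\omega_i$ be the sum of the squared norms of the two corresponding rows of $W$, so that $\sum_i\omega_i=t$. Let $\mathcal T$ be the set of $\vartheta\in\mathbb R^h$ such that

- $\vartheta_b=0$ for every heavy group $b$;
- $\Omega_b^T\operatorname{diag}(\vartheta_b)W_{b'}=0$ for every group $b$;
- $\vartheta_i=0$ whenever $\omega_i>4t/h$.

The codimension of $\mathcal T$ is at most $2ts+pt^2+h/4$. Since $2ts\le h/1024$ and $pt^2\le2^{12}cK$, this is at most $h/2$ for small $c$.

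For $\vartheta\in\mathcal T$, set $H_b=0$ if $b$ is heavy, and otherwise
$$H_b=-\operatorname{diag}(\vartheta_b)W_{b'}(V_b^TV_b)^{-1}V_b^T .$$
Then $H_b^T\Omega_b=0$ and $H_bV_b+\operatorname{diag}(\vartheta_b)W_{b'}=0$ for all $b$. Hence all observed functionals vanish at $(H_1,\dots,H_p,\vartheta)$. By (11),
$$\sum_b\|H_b\|_F^2\le\frac{16}\beta\sum_i\omega_i\vartheta_i^2\le\frac{64K}h\|\vartheta\|^2\le256\|\vartheta\|^2\le\frac{\|\vartheta\|^2}{\tau^2},$$
where the last step holds for large $K$ because $\tau^{-2}=16\ln h$.

Lemma C.1 now shows that (8) has probability at most $1/10+e^{-\sqrt h/4}$. This contradicts the lower bound $2/3-o(1)$ obtained in step 1. □
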